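# An Asymptotically Sharp Turán Theorem for the Ground State Energy of SYK Models on Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu, Kothari and Midha showed that the SYK Hamiltonian on the complete $k$-uniform hypergraph has ground state energy $(1+o(1))\sqrt{2n}/k$ for even $1\ll k\ll\sqrt n$. We show that, in this range, passing to another nearly regular hypergraph can lower the energy by a factor $\sqrt2$ and by no more.

For every even $k$ and every $k$-uniform hypergraph, the expected ground state energy is at least $e^{-3/(4k)}/\sqrt\alpha$, where $\alpha$ is the mean intersection size of two hyperedges. Regular hypergraphs have $\alpha=k^2/n$. The proof is an efficient quantum algorithm based on weak measurement and feedback. When $k-1$ is an odd prime power, disjoint projective planes match the bound within a factor $1+O(1/k)$.

For regular hypergraphs and large $k$, we also prove that every near-minimizer approximately has the intersection pattern of disjoint planes, and we give an asymptotically sharp free energy bound. For regular $k$-local quantum spin glasses, the corresponding lower bound is $(1-o_k(1))\sqrt{3n/2}/k$, and Steiner triple systems match it.

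## 1 Introduction

This paper is about how small the spectral edge of a Sachdev–Ye–Kitaev (SYK) Hamiltonian can be. Let $n\ge k\ge2$ be even, let $\gamma_1,\dots,\gamma_n$ be Majorana operators, and let $\Gamma_S$ be the Hermitian monomial supported on $S\subseteq[n]$. Given a $k$-uniform hypergraph $\mathcal H$ with positive weights $w_S$ summing to $1$, put

$$H=\sum_{S\in\mathcal H}\sqrt{w_S}\,g_S\Gamma_S, \tag{1}$$

where the $g_S$ are independent standard Gaussians. Unweighted hypergraphs have $w_S=1/|\mathcal H|$. Since $H$ and $-H$ have the same law, we call $\lambda_{\max}(H)$ the ground state energy.

The *load* of mode $i$ is $\ell_i=\sum_{S\ni i}w_S$, and $\mathcal H$ is *regular* if every load equals $k/n$. The *overlap* is

$$\alpha=\sum_{S,T}w_Sw_T|S\cap T|=\sum_i\ell_i^2 .$$

It is at most $k\max_i\ell_i$, and it equals $k^2/n$ in the regular case.

**The edge of the SYK model.** Basu, Kothari and Midha [BKM26] proved that $\mathbb E\|H\|=(1+o(1))\sqrt{2n}/k$ for the complete hypergraph when $1\ll k\ll\sqrt n$. They obtained the same value for random hypergraphs with $2^{Ck}n\log n$ edges. Their upper bound was reproved in [BKNPW26], and He [He26] located the edge of the complete model for the other even $k$.

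In [BKM26, Remark 1.4] the authors give a spectral condition on $\mathcal H$ that suffices for their formula, and they note that other hypergraphs can have a larger edge. How much smaller it can be was known only up to unspecified constants. Basso, Chen and Dalzell [BCD24, Theorem 5.6] reach energy $c/\sqrt{k\max_i\ell_i}$ for random signs, using a dissipative algorithm. Anschuetz, Chen, Kiani and King [ACKK24] give a bound in terms of the maximum anticommutation degree, provided the commutation index is small.

**Our work.** We find the best constant for large $k$. The lower bound needs no assumption on the hypergraph.

**Theorem 1.1 (Lower bound for all hypergraphs).** *For every even $k\ge2$ and every weighted $k$-uniform hypergraph,*

$$\mathbb E\lambda_{\max}(H)\ \ge\ e^{-3/(4k)}\sum_{S\in\mathcal H}\frac{w_S}{\sqrt{\sum_{i\in S}\ell_i}}\ \ge\ \frac{e^{-3/(4k)}}{\sqrt\alpha}.$$

*The same holds for independent symmetric $g_S$ with $\mathbb Eg_S^2=1$ and $\mathbb Eg_S^4\le3$, such as random signs. A state with at least this expected energy can be prepared to trace distance $\varepsilon$ with $\mathrm{poly}(n,|\mathcal H|,\|g\|_2,1/\varepsilon)$ gates.*

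By analogy with the Alon–Boppana theorem, one might expect the right constant to be $\sqrt2$, with random hypergraphs extremal. The situation instead resembles Turán's theorem, where disjoint cliques are extremal.

**Theorem 1.2 (Matching examples).**

1. *Suppose $k-1$ is an odd prime power and $2(k^2-k+1)$ divides $n$. A disjoint union of projective planes of order $k-1$ is regular and satisfies*
$$\mathbb E\|H\|\le\sqrt{\frac{n}{k^2-k+1}}.$$
2. *Fix $C$, and let $k\to\infty$ be even with $k=o(\sqrt n)$. For large $n$ there is an unweighted $k$-uniform hypergraph with at least $2^{Ck}n\log n$ distinct edges, all loads at most $(1+o(1))k/n$, and $\mathbb E\|H\|=(1+o(1))\sqrt n/k$.*

**Remark 1.3.**

1. Under the hypotheses of Theorem 1.2(1), the infimum of $\mathbb E\lambda_{\max}(H)$ over regular hypergraphs is $(1+O(1/k))\sqrt n/k$. We do not prove that planes are exactly optimal for a fixed $k$.
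2. For $k=4$ this infimum lies between $0.207\sqrt n$ and $0.278\sqrt n$. The complete hypergraph gives at least $0.316\sqrt n$ for large $n$ [He26].
3. Edges that pairwise meet in one common mode give $\mathbb E\|H\|\le1$, with $\alpha\to1$ as their number grows. So a bound in terms of $n$ needs some control of the loads, and $e^{-3/(4k)}$ can never be replaced by a number above $1$.
4. For the planes, the mean commutation sign is $q=1-2k(k-1)/n$, essentially as in the complete model. The $q$-deformed prediction $2/\sqrt{1-q}$, which [BKM26] justifies for the complete model, is therefore asymptotically too large by $\sqrt2$ here.

**The structure of near-minimizers.** In a union of planes, two distinct lines meet once if they lie in the same plane and are disjoint otherwise. Every regular near-minimizer has approximately this pattern.

**Theorem 1.4 (Stability).** *Let $k$ be even and $\mathcal H$ regular, and suppose $\mathbb E\lambda_{\max}(H)\le(1+\varepsilon)\sqrt n/k$ with $0\le\varepsilon\le1$. Then the edges of $\mathcal H$ can be partitioned so that*

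$$\sum_{S,T}w_Sw_T\,\Big|\,|S\cap T|-\mathbf 1[S,T\text{ lie in the same part}]\,\Big|\le C(\varepsilon+k^{-1/4})^{1/4}\,\alpha,$$

*where $C$ is an absolute constant.*

**Positive temperature.** As $k\to\infty$, planes also minimize the log partition function at each fixed rescaled temperature. Below, $\operatorname{tr}$ is the normalized trace.

**Theorem 1.5 (Free energy).** *Let $k$ be even, $\mathcal H$ regular, and $\beta=b\sqrt n/k$ with $b\ge0$. Then*

$$\frac{k^2}{n}\,\mathbb E\ln\operatorname{tr}e^{\beta H}\ge\ln\cosh b-\frac{b^4}{4k}.$$

*For the planes of Theorem 1.2(1), the left side is at most $\frac{k^2}{k^2-k+1}\ln\cosh b$.*

**Quantum spin glasses.** Now replace the $\Gamma_S$ in (1) by any family of Pauli strings of weight $k$ on $n$ qubits. Loads, regularity and overlap are defined through the supports of the strings.

**Theorem 1.6 (Pauli Hamiltonians).** *For every $k\ge2$ and every weighted family of weight-$k$ Pauli strings,*

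$$\mathbb E\lambda_{\max}(H)\ge\Big(1-O\Big(\frac{\log k}{k}\Big)\Big)\sqrt{\frac{3}{2\alpha}},$$

*with an algorithm as in Theorem 1.1. If $k\equiv0,1\pmod 3$ and $k(2k+1)/3$ divides $n$, some regular family has $\mathbb E\|H\|\le\sqrt{3n/(k(2k+1))}<\sqrt{3/(2\alpha)}$.*

## 2 Technical Overview

This section is informal, and no proof relies on it.

**A quantum greedy algorithm.** The greedy algorithm for classical spin glasses [ALR87] sets one spin at a time, so that the terms completed by that spin have a positive sum. Conjugation by $\gamma_i$ likewise flips the sign of every term containing $i$. But learning whether to flip requires a measurement, and a projective measurement can destroy the energy already gained.

We therefore measure weakly. A measurement of strength $\theta$ gains energy at first order in $\theta$ and damages earlier terms only at second order.

**Choosing the strengths.** As in the probabilistic proof of the Caro–Wei bound [AS16], we use a random order. Each term is then completed at a uniform time $u\in[0,1]$, and its energy afterwards decays at rate at most about $\alpha\theta^2/2$. This suggests a total energy of at least

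$$\int_0^1\theta(u)\exp\Big(-\frac\alpha2\int_u^1\theta(v)^2\,dv\Big)du,$$

which equals $1/\sqrt\alpha$ for $\theta(u)^2=1/(\alpha u)$. The rigorous analysis is short because, after averaging over the disorder, each later measurement multiplies a term by a scalar.

**The remaining results.** Lines of a plane pairwise anticommute, so their weighted sum squares to a scalar. This gives the examples.

For stability we follow [BKM26] in building a witness from the Hermite expansion and then removing the tilt it places on the disorder. Our witness comes from $e^{\mathrm itH}$, and it gains energy whenever the anticommutation graph has many induced two-edge paths. For the free energy we differentiate in $\beta$, as in [ACKK24], and apply the Falk–Bruch inequality.

## 3 Preliminaries

**Majorana operators.** The $\gamma_i$ are anticommuting Hermitian involutions in dimension $N=2^{n/2}$. For $S=\{i_1<\dots<i_r\}$, set $\Gamma_S=\mathrm i^{r(r-1)/2}\gamma_{i_1}\cdots\gamma_{i_r}$.

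For even sets, $\Gamma_S$ and $\Gamma_T$ anticommute if $|S\cap T|$ is odd and commute otherwise. We write $S\sim T$ when they anticommute. Also, $\gamma_i$ anticommutes with $\Gamma_S$ if $i\in S$ and commutes with it otherwise. We write $\|A\|_{\rm HS}^2=\operatorname{tr}A^*A$, and $\operatorname{Tr}$ for the unnormalized trace.

**Fact 3.1 (Gaussian inequalities [BLM13]).** *Let $f$ be a Sobolev function of a standard Gaussian vector.*

1. *$\operatorname{Var}f\le\mathbb E|\nabla f|^2$.*
2. *If $\mathbb Ef^2=1$, then $\mathbb Ef^2\ln f^2\le2\,\mathbb E|\nabla f|^2$.*
3. *If $f$ is $\sigma$-Lipschitz, then $\mathbb Ee^{\xi(f-\mathbb Ef)}\le e^{\xi^2\sigma^2/2}$ for all real $\xi$.*

**Fact 3.2 (Falk–Bruch function [FB69, DLS78]).** *The function $\phi:[0,\infty)\to(0,1]$ defined by $\phi(x\tanh x)=\tanh(x)/x$ is convex and decreasing.*

**Fact 3.3 (Designs [vLW01]).** *For each prime power $d$ there is a projective plane with $d^2+d+1$ points and as many lines. Each line has $d+1$ points, each point lies on $d+1$ lines, and distinct lines meet exactly once. For $v\equiv1,3\pmod6$ there is a Steiner triple system on $v$ points, that is, a family of triples covering each pair exactly once.*

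## 4 The Measure-and-Flip Algorithm

In this section $(P_S)$ is any finite family of Hermitian involutions that pairwise commute or anticommute, and $S\sim T$ denotes anticommutation. The $g_S$ are independent and symmetric, with $\mathbb Eg_S^2=1$ and $\mathbb Eg_S^4\le3$.

**Definition 4.1.** A *triangular partition* is an ordered partition $B_1,\dots,B_J$ of the family, with empty blocks allowed, together with Hermitian unitaries $W_j$. We require that $W_j$ anticommute with every term of $B_j$ and commute with every term of the earlier blocks.

Given strengths $x_S\ge0$, define

$$K_j=\sum_{S\in B_j}x_Sg_SP_S,\qquad M_j^\pm=\frac{\cos(K_j/2)\pm\sin(K_j/2)}{\sqrt2}.$$

Since $(M_j^+)^2+(M_j^-)^2=I$, these are the Kraus operators of a two-outcome measurement.

**Algorithm.** Start from the maximally mixed state. For $j=1,\dots,J$, perform the measurement $\{M_j^+,M_j^-\}$, and apply $W_j$ if the outcome is $-$. Let $\rho$ be the final state, averaged over outcomes.

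To implement step $j$, prepare an ancilla in $|+\rangle$, apply $e^{-\mathrm iK_j\otimes Y/2}$, and measure the ancilla in the standard basis. We will always have $\sum_{S\in B_j}x_S^2\le2$, so $\sum_{S\in B_j}x_S|g_S|\le\sqrt2\|g\|_2$. For Majorana or Pauli terms, product formulas [Llo96] then give the gate count in Theorem 1.1.

### 4.1 The energy of one term

**Lemma 4.2.** *Suppose $\sum_{T\in B_j}x_T^2\le2$ for all $j$. For $S\in B_i$,*

$$\mathbb E[g_S\operatorname{Tr}\rho P_S]\ge x_S\Big(1-\frac12\sum_{T\in B_i}x_T^2\Big)\prod_{j>i}\Big(1-\frac12\sum_{T\in B_j,\ T\sim S}x_T^2\Big).$$

*Proof.* Step $j$ acts on observables by $\Phi_j(O)=M_j^+OM_j^++M_j^-W_jOW_jM_j^-$. These random maps are independent and unital, and

$$\operatorname{Tr}\rho P_S=\operatorname{tr}\Phi_1\cdots\Phi_J(P_S).$$

When considering step $j$, write $c=\cos(K_j/2)$ and $s=\sin(K_j/2)$. Let $\kappa_a$ be the eigenvalues of $K_j$, and put $\mu_{ab}=|(P_S)_{ab}|^2/N$ in an eigenbasis, where $N$ is the dimension. Then $\mu$ is a probability distribution with uniform marginals.

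*Later steps.* For $j>i$ we have $\Phi_j(P_S)=cP_Sc+sP_Ss$. Condition on the $|g_T|$, expand in power series, and average over signs. A word survives only if each $P_T$ with $T\in B_j$ occurs an even number of times, and such a word equals $\pm P_S$. Hence $\mathbb E\Phi_j(P_S)=\eta_jP_S$, where

$$\eta_j=\mathbb E\sum_{a,b}\mu_{ab}\cos\frac{\kappa_a-\kappa_b}{2}\ge1-\frac18\mathbb E\|[K_j,P_S]\|_{\rm HS}^2=1-\frac12\sum_{T\in B_j,\ T\sim S}x_T^2 .$$

*The step containing $S$.* Here $\Phi_i(P_S)=cP_Ss+sP_Sc$. After multiplying by $g_S$ and averaging over signs, each surviving word contains every operator an even number of times, counting the central $P_S$. So

$$\mathbb E[g_S\Phi_i(P_S)]=\zeta I,\qquad\zeta=\mathbb E[g_S\operatorname{tr}(P_S\sin K_i)].$$

Regard $\varphi=\operatorname{tr}(P_S\sin K_i)$ as a function of $g_S$. The divided difference of the sine satisfies

$$\int_0^1\cos\big(u\kappa_a+(1-u)\kappa_b\big)\,du\ge1-\tfrac14(\kappa_a^2+\kappa_b^2).$$

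The derivative $\varphi'$ is $x_S$ times the $\mu$-average of the left side, so $\varphi'\ge x_S(1-\frac12\operatorname{tr}K_i^2)$. As $\varphi(0)$ is independent of $g_S$,

$$\zeta=\mathbb E\Big[g_S^2\int_0^1\varphi'(ug_S)\,du\Big]\ge x_S\Big(1-\frac{x_S^2\,\mathbb Eg_S^4}{6}-\frac12\sum_{T\in B_i\setminus\{S\}}x_T^2\Big).$$

The cross terms of $\operatorname{tr}K_i^2$ vanish here by symmetry.

Earlier steps fix $I$. Thus $\mathbb E[g_S\operatorname{Tr}\rho P_S]=\zeta\prod_{j>i}\eta_j$. Since $\mathbb Eg_S^4\le3$ and all the lower bounds are nonnegative, the lemma follows. ∎

### 4.2 A random order

Suppose now that the terms are Majorana monomials of even degree $k$, or Pauli strings of weight $k$. Give the sites independent uniform labels $\tau_i\in[0,1]$. Let $\tau_S$ be the largest label in the support of $S$, and say that the site carrying it *owns* $S$. Process the sites in increasing order of label.

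* For Majoranas, the terms owned by $i$ form one block, with $W=\gamma_i$.
* For Paulis, they form two consecutive blocks. The first holds the strings with letter $X$ at $i$ and has $W=Z_i$. The second holds those with letter $Y$ or $Z$ and has $W=X_i$.

Terms owned by earlier sites do not touch $i$, so both partitions are triangular.

**Proposition 4.3.** *Let $z_S\ge0$, and let $f:(0,1]\to(0,\infty)$ be such that the expectations below are finite. There is a choice of strengths, depending on the labels, for which every $S$ satisfies*

$$\mathbb E_{\tau,g}[g_S\operatorname{Tr}\rho P_S]\ge z_S\exp\Big(-\frac12\mathbb E\ln f(\tau_S)-\frac12\sum_Tc_{ST}z_T^2\Big).$$

*Here, if the supports of $S$ and $T$ share $r$ sites,*

$$c_{ST}=\Big((k-r)\mathbf 1[S\sim T]+\frac{3r}2\Big)\int_0^1\frac{\tau^{2k-r-1}}{f(\tau)}\,d\tau .$$

*Proof.* Fix the labels. For block $j$, let $f_j$ be the value of $f$ at its site's label, and let $v_j=\sum_{T\in B_j}z_T^2$. Choose

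$$x_T=\frac{z_T}{\sqrt{f_j+v_j/2}}\qquad(T\in B_j),$$

which satisfies the hypothesis of Lemma 4.2. For $0\le v\le v_j$,

$$1-\frac{v/2}{f_j+v_j/2}\ge\frac{f_j}{f_j+v/2}\ge e^{-v/(2f_j)} .$$

For $S\in B_i$,

$$x_S\Big(1-\frac12\sum_{T\in B_i}x_T^2\Big)=\frac{z_S}{\sqrt{f_i}}\Big(1+\frac{v_i}{2f_i}\Big)^{-3/2}\ge\frac{z_S}{\sqrt{f_i}}\,e^{-3v_i/(4f_i)} .$$

Lemma 4.2 therefore gives

$$\mathbb E_g[g_S\operatorname{Tr}\rho P_S]\ge\frac{z_S}{\sqrt{f(\tau_S)}}\exp\Big(-\frac12\sum_Tz_T^2\,\frac{\mathbf 1[S\sim T,\ \tau_T>\tau_S]+\frac32\mathbf 1[\tau_T=\tau_S]}{f(\tau_T)}\Big).$$

In the Pauli case, a term in the other block of the same site needs a coefficient of at most $1$, which the coefficient $\frac32$ covers.

Now apply Jensen's inequality over the labels. The two supports together contain $2k-r$ sites. A given one of them carries the largest label, with value in $d\tau$, with probability $\tau^{2k-r-1}d\tau$. For $k-r$ of the sites this means $\tau_T>\tau_S$, and for $r$ of them it means $\tau_T=\tau_S$. This yields $c_{ST}$. ∎

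## 5 The Extremal SYK Models

### 5.1 The lower bound

*Proof of Theorem 1.1.* Take $f(\tau)=\tau^{k-3/2}$. Since $\mathbb E\ln\tau_S=-1/k$, we have $-\frac12\mathbb E\ln f(\tau_S)=\frac12-\frac3{4k}$.

Let $r=|S\cap T|$. If $r=0$, then $c_{ST}=0$. If $1\le r\le k$, then

$$c_{ST}\le\frac{k+r/2}{k-r+3/2}\le r,$$

because the second inequality rearranges to $(r-1)(k-r)\ge0$.

Put $D_S=\sum_{i\in S}\ell_i=\sum_Tw_T|S\cap T|$ and $z_S=\sqrt{w_S/D_S}$. Proposition 4.3 and $e^x\ge1+x$ give

$$\mathbb E\operatorname{Tr}\rho H\ge e^{-3/(4k)}\sum_S\frac{w_S}{\sqrt{D_S}}\Big(\frac32-\frac12\sum_T\frac{w_T|S\cap T|}{D_T}\Big).$$

By the AM–GM inequality, $D_S^{-1/2}D_T^{-1}\le\frac13D_S^{-3/2}+\frac23D_T^{-3/2}$. Hence

$$\sum_{S,T}\frac{w_Sw_T|S\cap T|}{\sqrt{D_S}\,D_T}\le\sum_S\frac{w_S}{\sqrt{D_S}},$$

which proves the first inequality. The second follows from Jensen's inequality and $\sum_Sw_SD_S=\alpha$. ∎

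### 5.2 The examples

*Proof of Theorem 1.2.* Write $k=d+1+2t$, with $d$ an odd prime power and $t\ge0$, and let $L=d^2+d+1$. Take $r$ disjoint planes of order $d$ and $s\ge t$ further disjoint pairs of modes. The edges of $\mathcal H$ are all unions of one line with $t$ of the pairs, so $|\mathcal H|=rL\binom st$.

The $s$ monomials of the pairs commute with each other and with every line. On their joint eigenspace with eigenvalues $y\in\{\pm1\}^s$,

$$H=\frac1{\sqrt{rL}}\sum_{\text{lines }\Lambda}\xi_\Lambda(y)\,\Gamma_\Lambda .$$

For each fixed $y$, the $\xi_\Lambda(y)$ are independent standard Gaussians. Lines in one plane anticommute, so the norm on this eigenspace is at most

$$\frac1{\sqrt{rL}}\sum_{\text{planes }\Pi}\Big(\sum_{\Lambda\subset\Pi}\xi_\Lambda(y)^2\Big)^{1/2}.$$

As a function of $\xi$, this has mean at most $\sqrt r$ and is $L^{-1/2}$-Lipschitz. Fact 3.1(3) bounds the expected maximum over $y$:

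$$\mathbb E\|H\|\le\sqrt r+\sqrt{2s\ln2/L}. \tag{2}$$

Part (1) is the case $t=s=0$, $r=n/L$.

For part (2), let $d$ be the largest prime at most $k-1-2k/\sqrt{\ln k}$. The prime number theorem gives $d=(1-o(1))k$, so $k/\sqrt{\ln k}\le t=o(k)$. Choose

$$r=\Big\lfloor\frac{(d+1)n}{kL}\Big\rfloor,\qquad s=\Big\lfloor\frac{tn}k\Big\rfloor .$$

This uses $rL+2s\le n$ modes. The nonzero loads are $(d+1)/(rL)$ and $t/s$, and both are $(1+o(1))k/n$. For large $n$,

$$|\mathcal H|\ge rL(s/t)^t\ge\tfrac n2\,n^{t/2}\ge\tfrac n2\,e^{k\sqrt{\ln n}/2}\ge2^{Ck}n\log n .$$

Finally, $r=(1+o(1))n/k^2$ and $s=o(n)$, so (2) is $(1+o(1))\sqrt n/k$. Theorem 1.1 supplies the matching lower bound. ∎

### 5.3 Stability

In the rest of Section 5, $\mathcal H$ is regular. Define

$$p_S=\sum_{T\sim S}w_T,\qquad p=\sum_Sw_Sp_S,\qquad\iota=\sum_{S,T,R}w_Sw_Tw_R\,\mathbf 1[T\sim S,\ R\sim S,\ R\not\sim T].$$

Regularity gives $p_S\le\alpha$. We also need the commutation index (see [ACKK24]) and the infinite-temperature autocorrelation:

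$$\sigma^2=\max_{\|\psi\|=1}\sum_Sw_S\langle\psi,\Gamma_S\psi\rangle^2,\qquad A(s)=\sum_Sw_S\,\mathbb E\operatorname{tr}\big(\Gamma_Se^{\mathrm isH}\Gamma_Se^{-\mathrm isH}\big).$$

By Cauchy–Schwarz, $\lambda_{\max}(H)$ is a $\sigma$-Lipschitz function of $g$.

**Lemma 5.1.** $\sigma^2\le\sqrt{\pi k/(2n)}\ \mathbb E\lambda_{\max}(H)$.

*Proof.* Let $\psi$ attain $\sigma^2$, and put $m_S=\langle\psi,\Gamma_S\psi\rangle$. Applying products of the $\gamma_i$ to $\psi$ shows that, for all $y\in\{\pm1\}^n$,

$$\lambda_{\max}(H)\ge\sum_S\sqrt{w_S}\,g_Sm_S\prod_{i\in S}y_i .$$

Choose $y_1,y_2,\dots$ greedily, making the terms with $\max S=i$ have a nonnegative sum. Given the earlier couplings, this sum is the absolute value of a centered Gaussian with variance $v_i=\sum_{\max S=i}w_Sm_S^2\le k/n$. Therefore

$$\mathbb E\lambda_{\max}(H)\ge\sqrt{2/\pi}\sum_i\sqrt{v_i}\ge\sqrt{2n/(\pi k)}\,\sigma^2 .\qquad∎$$

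**Lemma 5.2.** *For every $t\ge0$, $\ \mathbb E\lambda_{\max}(H)\ge2\int_0^tA(s)\,ds-2\sigma t$.*

*Proof.* Equip matrix-valued functions of $g$ with $\langle F,G\rangle=\mathbb E\operatorname{tr}F^*G$. Let $\mathsf a=\sum_S\sqrt{w_S}\,\Gamma_S\partial_S$, which is the twisted annihilation operator of [BKM26] in the Hermite representation. By Gaussian integration by parts, left multiplication by $H$ equals $\mathsf a+\mathsf a^*$.

Let $V=e^{\mathrm itH}$. Duhamel's formula gives $\partial_SV=\mathrm i\sqrt{w_S}\int_0^te^{\mathrm isH}\Gamma_Se^{\mathrm i(t-s)H}ds$. Hence

$$\sum_S\|\partial_SV\|_{\rm HS}^2\le t^2,\qquad\langle V,\mathsf aV\rangle=\mathrm i\int_0^tA(s)\,ds .$$

Decompose $V=\sum_jV_j$ by Hermite degree, and set $F=\sum_j(-\mathrm i)^jV_j$. The phases change neither the norm nor the Dirichlet form, so $\langle F,F\rangle=1$ and $\mathbb E\sum_S\|\partial_SF\|_{\rm HS}^2\le t^2$. Since $\mathsf a$ lowers the degree by one,

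$$\langle F,HF\rangle=2\operatorname{Re}\langle F,\mathsf aF\rangle=2\operatorname{Re}\big(-\mathrm i\langle V,\mathsf aV\rangle\big)=2\int_0^tA(s)\,ds .$$

Put $h=\|F\|_{\rm HS}^2$. Then $\mathbb Eh=1$ and $\langle F,HF\rangle\le\mathbb E[h\lambda_{\max}]$. Fact 3.1(2) gives $\mathbb Eh\ln h\le2t^2$. By the entropy variational inequality and Fact 3.1(3), every $\xi>0$ satisfies

$$\xi\,\mathbb E[h(\lambda_{\max}-\mathbb E\lambda_{\max})]\le2t^2+\xi^2\sigma^2/2 .$$

Optimizing over $\xi$ yields $\mathbb E[h\lambda_{\max}]\le\mathbb E\lambda_{\max}+2\sigma t$. ∎

**Lemma 5.3.** *For an absolute constant $c>0$,*

$$\sqrt\alpha\;\mathbb E\lambda_{\max}(H)\ge1+\frac12\Big(1-\frac p\alpha\Big)+c\Big(\frac{\iota}{\alpha^2}\Big)^2-\frac{\pi\sigma}2 .$$

*Proof.* Sample $g$, and sample $S$ with probability $w_S$. In an eigenbasis of $H$, sample $(a,b)$ with probability $|(\Gamma_S)_{ab}|^2/N$. Let $X=(\lambda_a-\lambda_b)^2/(4\alpha)$, so that $A(s)=\mathbb E\cos(2s\sqrt{\alpha X})$. Lemma 5.2 with $t=\pi/(4\sqrt\alpha)$ gives

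$$\sqrt\alpha\;\mathbb E\lambda_{\max}(H)\ge\mathbb E\Psi(X)-\frac{\pi\sigma}2,\qquad\Psi(x)=\frac{\sin(\frac\pi2\sqrt x)}{\sqrt x}. \tag{3}$$

*Moments of $X$.* With $\operatorname{ad}_H=[H,\cdot]$, we have $\mathbb EX^j=(4\alpha)^{-j}\sum_Sw_S\,\mathbb E\|\operatorname{ad}_H^j\Gamma_S\|_{\rm HS}^2$. In particular $\mathbb EX=p/\alpha$. Next,

$$\tfrac14\operatorname{ad}_H^2\Gamma_S=\sum\sqrt{w_Tw_R}\,g_Tg_R\,\Gamma_R\Gamma_T\Gamma_S,$$

summed over $T\sim S$ and over $R$ adjacent to exactly one of $S,T$.

Apply Wick's formula to the squared norm and average over $S$. Pairing within each copy contributes $\sum_Sw_Sp_S^2$. The direct pairing between copies contributes $2\iota$. The crossed pairing forces $R\sim S$ and $R\not\sim T$, so it has sign $+1$ and contributes $\iota$. Consequently

$$\mathbb E(X-1)^2\ge\operatorname{Var}X\ge3\iota/\alpha^2 .$$

For the third moment, expand $\mathbb E\operatorname{tr}(\Gamma_S\operatorname{ad}_H^6\Gamma_S)$ into its 15 pairings. In each, name the edges $T_1,T_2,T_3$ in order of first application. The nested commutator has norm at most $2^6$. It vanishes unless each $T_j$ meets $S\cup T_1\cup\dots\cup T_{j-1}$, and such $T_j$ have total weight at most $j\alpha$. Hence $\mathbb EX^3\le15\cdot6=90$.

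*A bound on $\Psi$.* The tangent to $\Psi$ at $1$ is $(3-x)/2$. We have

$$\Psi'(x)=-\int_0^{\pi/2}\frac{s^2}2\cdot\frac{\sin(s\sqrt x)}{s\sqrt x}\,ds,$$

so $\Psi''>0$ on $(0,4]$. For $x>4$ we have $\Psi(x)>-\frac12>(3-x)/2$. Thus the gap between $\Psi$ and its tangent is positive away from $1$, quadratic near $1$, and linear at infinity. It follows that, for some $c_0>0$,

$$\Psi(x)\ge\frac{3-x}2+c_0\frac{(x-1)^2}{1+x}\qquad(x\ge0).$$

Since $(x-1)^2(1+x)\le1+x^3$, Cauchy–Schwarz gives

$$\mathbb E\frac{(X-1)^2}{1+X}\ge\frac{(\mathbb E(X-1)^2)^2}{91}\ge\frac{9\iota^2}{91\alpha^4}.$$

Substituting into (3) completes the proof. ∎

*Proof of Theorem 1.4.* Put $\eta=\varepsilon+k^{-1/4}$. Lemma 5.1 gives $\sigma^2\le\sqrt{2\pi/k}$. Lemma 5.3 then gives $\alpha-p=O(\eta\alpha)$ and $\iota=O(\eta^{1/2}\alpha^2)$.

We cluster the edges by a stopped version of the pivot algorithm of [ACN08]. Give each edge $R$ a Poisson clock of rate $w_R$. When the clock of an unassigned edge rings, that edge and its unassigned $\sim$-neighbors form a new part. Stop at time $t$, and make the remaining edges singletons.

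Call an ordered pair $S\ne T$ *wrong* if $\mathbf 1[S\sim T]$ differs from the indicator that $S,T$ share a part. Give the pair weight $w_Sw_T$. There are three kinds of wrong pairs.

1. $S\not\sim T$, but they share a part. Its pivot is adjacent to both. Since $R$ rings with probability at most $tw_R$, these pairs have expected weight at most $t\iota$.
2. $S\sim T$, but a pivot separates them. That pivot differs from both and is adjacent to exactly one. These pairs have expected weight at most $2t\iota$.
3. $S\sim T$, and both are unassigned at time $t$. Let $Q_S(u)$ be the weight of the unassigned neighbors of $S$ at time $u$, set to zero once $S$ is assigned. The edge $S$ is assigned at rate at least $Q_S(u)$, so $\int_0^t\mathbb EQ_S(u)\,du\le1$. As $Q_S$ is nonincreasing, these pairs have expected weight at most $1/t$.

Optimizing over $t$, some partition has wrong pairs of total weight at most $2\sqrt{3\iota}=O(\eta^{1/4}\alpha)$.

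Finally, $|S\cap T|-\mathbf 1[S\sim T]$ is nonnegative and has mean $\alpha-p$. It also dominates the summand of the theorem when $S=T$. So the sum in the theorem is at most $(\alpha-p)+2\sqrt{3\iota}$. ∎

### 5.4 The free energy

*Proof of Theorem 1.5.* Let $G=\ln\operatorname{tr}e^{\beta H}$, a convex function of $g$, and let $\langle\cdot\rangle$ denote the Gibbs expectation. In an eigenbasis of $H$, let $\mu_S$ be the probability measure that puts mass

$$|(\Gamma_S)_{ab}|^2\,\frac{e^{\beta\lambda_a}+e^{\beta\lambda_b}}{2\operatorname{Tr}e^{\beta H}}\qquad\text{at }x=\frac{\beta(\lambda_a-\lambda_b)}2 .$$

Direct computation gives $\partial_SG=\beta\sqrt{w_S}\langle\Gamma_S\rangle$ and

$$\partial_S^2G=\beta^2w_S\Big(\int\frac{\tanh x}x\,d\mu_S-\langle\Gamma_S\rangle^2\Big)\le\beta^2w_S, \tag{4}$$

$$\int x\tanh x\,d\mu_S=\frac\beta2\langle H-\Gamma_SH\Gamma_S\rangle=\beta\sum_{T\sim S}\sqrt{w_T}\,g_T\langle\Gamma_T\rangle. \tag{5}$$

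We first bound the $\langle\Gamma_S\rangle^2$. Fix a mode $i$ and condition on the couplings that avoid it. Conjugation by $\gamma_i$ shows that $G$ is an even function of $(g_S)_{S\ni i}$, so its gradient in these variables has mean zero. Its Hessian in these variables is positive semidefinite with trace at most $\beta^2k/n$, and the trace bounds the Frobenius norm. Applying Fact 3.1(1) to each coordinate of the gradient gives

$$\beta^2\sum_{S\ni i}w_S\mathbb E\langle\Gamma_S\rangle^2\le(\beta^2k/n)^2 .$$

Summing over $i$, we get $\sum_Sw_S\mathbb E\langle\Gamma_S\rangle^2\le b^2/k$.

Let $E_S=\sqrt{w_S}\,\mathbb E[g_S\langle\Gamma_S\rangle]$ and $U=\sum_SE_S=\frac{d}{d\beta}\mathbb EG$. Integration by parts gives $E_S=\beta^{-1}\mathbb E\partial_S^2G\ge0$. Hence $\sum_Sw_S\sum_{T\sim S}E_T=\sum_Tp_TE_T\le\alpha U$. By (4), (5), Fact 3.2 and Jensen's inequality,

$$U\ge\beta\,\phi(\beta\alpha U)-\beta b^2/k .$$

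With $u=\sqrt\alpha\,U$, this reads $u\ge b\,\phi(bu)-b^3/k$. If $u\le\tanh b$, then $b\,\phi(bu)\ge\tanh b$. So in every case $u\ge\tanh b-b^3/k$. Integrating in $b$ proves the lower bound.

For $r=n/(k^2-k+1)$ disjoint planes, write $H=\sum_jH_j$. The $H_j$ commute, and $H_j^2=h_j^2I$ with $\mathbb Eh_j^2=1/r$. Nonempty products of distinct $H_j$ are traceless, so $\operatorname{tr}e^{\beta H}=\prod_j\cosh\beta h_j$. Since $\ln\cosh\sqrt x$ is concave and $\alpha r=k^2/(k^2-k+1)\ge1$,

$$\alpha\,\mathbb EG\le\alpha r\ln\cosh\big(b/\sqrt{\alpha r}\big)\le\alpha r\ln\cosh b .\qquad∎$$

## 6 Extremal Quantum Spin Glasses

*Proof of Theorem 1.6.* Split the load of qubit $i$ by letter as $\ell_i=\ell_{iX}+\ell_{iY}+\ell_{iZ}$. Anticommuting strings carry different nonidentity letters at some qubit, so

$$\sum_{S\sim T}w_Sw_T\le\sum_i\big(\ell_i^2-\ell_{iX}^2-\ell_{iY}^2-\ell_{iZ}^2\big)\le\tfrac23\alpha .$$

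Apply Proposition 4.3 with $f(\tau)=\tau^k+1/k$. Since $\tau_S^k$ is uniform on $[0,1]$,

$$\mathbb E\ln f(\tau_S)=\int_0^1\ln(u+1/k)\,du=-1+O\Big(\frac{\log k}k\Big).$$

The integral in $c_{ST}$ is at most $1/(k-r)$ when $r<k$. It is also always at most $\int_0^1\tau^{k-1}f(\tau)^{-1}d\tau=\ln(k+1)/k$. Therefore $c_{ST}\le\mathbf 1[S\sim T]+\frac{3r}{2k}\ln(k+1)$, and

$$\sum_{S,T}w_Sw_Tc_{ST}\le\alpha':=\Big(\frac23+\frac{3\ln(k+1)}{2k}\Big)\alpha .$$

Take $z_S=\sqrt{w_S/\alpha'}$. Jensen's inequality over $S$ gives

$$\mathbb E\operatorname{Tr}\rho H\ge\frac{e^{-O(\log k/k)}}{\sqrt{\alpha'}},$$

which is the claimed lower bound.

For the example, take a Steiner triple system on $2k+1$ points and place a qubit on each of its $k(2k+1)/3$ triples. Within each triple, assign the letters $X,Y,Z$ to the three points. Each point lies in $k$ triples and so defines a string of weight $k$. Two such strings share exactly one qubit and carry different letters there, so they anticommute.

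The union of $M=3n/(k(2k+1))$ disjoint copies is regular. With uniform weights, the Hamiltonian of each copy squares to a scalar of mean $1/M$. Hence $\mathbb E\|H\|\le\sqrt M$. ∎
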